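# The local-global bound for the generalized minimum spanning tree problem on random instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the strength of the linear relaxation of the local-global formulation of the generalized minimum spanning tree problem in two random models. The cluster size $q$ is fixed, the number of clusters tends to infinity, and all statements hold with high probability. For independent uniform costs and large $q$, the integrality gap is of order $\ln q/\ln\ln q$, whichever roots are used, and we characterize the leading constant of the bound. For random points in grid clusters the gap is of order $\sqrt q$. The multicommodity flow relaxation has a bounded gap in both models. For independent uniform costs, its value is attained asymptotically with a single root, provided that the rooting constraints are imposed on nodes instead of clusters.

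*Keywords:* Generalized minimum spanning tree problem; Linear relaxation; Integrality gap; Probabilistic analysis

## 1. Introduction

In the generalized minimum spanning tree (GMST) problem, the $n$ nodes of a graph are divided into $m$ clusters, and one looks for a cheapest tree containing exactly one node of every cluster.

Myung, Lee and Tcha [12] introduced the problem and derived lower bounds from a multicommodity flow relaxation. Feremans, Labbé and Laporte [8] compared the polytopes of eight formulations. Pop, Kern and Still [13] proposed the *local-global formulation*, which requires a spanning tree only at the level of the clusters and enforces it one root at a time. They tested it on Euclidean and non-Euclidean random instances with at most ten nodes per cluster. They reported that the linear relaxation with one root gives bounds comparable to those of [12], in less time.

We ask whether the bounds remain comparable for larger clusters, and whether further roots can make them so. Both answers are negative. Fix the cluster size $q$ and let $m\to\infty$. Then the following hold with high probability.

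- For independent costs uniform on $[0,n]$ and large $q$, the local-global bound is close to $\theta^*m\ln\ln q/\ln q$ for every set of roots. Here $\theta^*\in[1,4]$ is an absolute constant (Theorem 5). The optimum is of order $m$.
- In the same model, for every $q$, the flow relaxation has gap below 9. A relaxation with one root and $O(n^2)$ variables has asymptotically the same value (Theorem 6).
- For $q$ random points in each cell of a square grid, the local-global gap is of order $\sqrt q$ and the flow gap is bounded (Theorem 7).

The first result has a simple cause. Large clusters can be covered by rare, almost free paths on about $\ln q/\ln\ln q$ nodes. Each path has one edge fewer than it has nodes. The relaxation buys the missing edges elsewhere, from a subgraph with more edges than nodes. Constraints on clusters cannot detect that the two pieces need not meet.

For $q=1$ the random optimum is given by Frieze's $\zeta(3)$ theorem [9]. The closest probabilistic work is Aldous's study of trees of small average cost [1], whose recursion and tree count we use in Section 5. Worst-case approximation for grid clusters is treated in [5]. We know of no published probabilistic analysis of the local-global relaxation.

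## 2. Definition of the random models

Let $V_1,\dots,V_m$ be clusters of $q$ nodes each, and put $K=\{1,\dots,m\}$ and $n=mq$. The edge set $E$ consists of all pairs of nodes in different clusters. The optimal value is denoted by $OPT$.

In the *non-Euclidean model* the costs $c_e$ are independent and uniform on $[0,n]$. Up to the unit of cost, this is the model of [13]. In the *Euclidean model*, our formalization of the grid clustering used there, $m=a^2$. Each cell of an $a\times a$ grid of unit squares contains a cluster of $q$ independent uniform points, and costs are distances.

"Whp" means with probability tending to 1 as $m\to\infty$ with $q$ fixed. A term $o_q(1)$ does not depend on $m$ and tends to 0 as $q\to\infty$.

We use three standard devices in the non-Euclidean model.

*Dummy costs.* Pairs inside a cluster also receive independent costs. An instance is then a randomly weighted $K_n$ together with an independent uniform partition into clusters. We write $G_L$ for the graph of all pairs of cost at most $L$.

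*The local law* (see [2]). In the *Poisson tree*, the costs from each node to its children form an independent Poisson process of rate 1. Neighbourhoods of fixed radius in $G_L$, around finitely many given nodes, converge in total variation to those in independent Poisson trees with the edges above $L$ removed. Hence the average over nodes, or over clusters, of a function of such neighbourhoods converges in probability to its limiting mean. We apply this only to functions bounded by a multiple of one plus the degree.

*Splitting* (Walkup [14]). We may write $c_{ij}=\min(c'_{ij},c'_{ji})$, where the $c'_{ij}$ are independent and $\Pr(c'_{ij}>t)=\sqrt{1-t/n}$.

**Proposition 1.** *In the non-Euclidean model, for fixed $q\ge1$ and $\varepsilon>0$, whp*
$$(e^{-1}-\varepsilon)m\le OPT\le(\zeta(3)+\varepsilon)m.$$

**Proof.** Any $f$ given edges have total cost at most $W$ with probability at most $(W/n)^f/f!$. There are $m^{m-2}q^m$ feasible trees. So the expected number of cost at most $\gamma m$ is at most $q\gamma^{m-1}e^m$, which tends to 0 for $\gamma<1/e$.

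For the upper bound, select a node of $V_1$. Whenever a node is selected, expose its cheapest edge to every cluster not yet reached. Then add the cheapest exposed edge leading to such a cluster, and select its endpoint. Each pair of clusters receives one fresh cost, distributed as the minimum of $q$ uniform variables, and the procedure is Prim's algorithm for these costs. After division by $n$, they have density $q$ at zero. By Frieze's theorem [9], the cost of the tree divided by $n$ tends in probability to $\zeta(3)/q$. □

## 3. Linear programming relaxations

We write $c(x)=\sum_ec_ex_e$, and use $z(S)$, $x(i,V_r)$ and similar expressions for sums of coordinates. The local constraints of [13] are
$$z(V_l)=1\quad(l\in K),\qquad x(i,V_r)\le z_i\quad(r\in K,\ i\notin V_r),\qquad x,z\ge0.\tag{1}$$
The global variables satisfy
$$y_{lr}=x(V_l,V_r),\qquad x(E)=m-1.\tag{2}$$
Rooting at the cluster $k$ means adding
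$$y_{lr}=\lambda_{klr}+\lambda_{krl},\qquad\sum_r\lambda_{klr}=1\quad(l\ne k),\qquad\lambda_{kkr}=0,\qquad\lambda\ge0.\tag{3}$$
For $R\subseteq K$, the *local-global bound* $LG_R$ is the minimum of $c(x)$ subject to (1), (2), and (3) for all $k\in R$. It is nondecreasing in $R$. For $R=K$, the constraints (3) say that $y$ lies in the spanning tree polytope on $K$ [15].

Now replace each edge by two opposite arcs with capacities $w_{ij},w_{ji}\ge0$, and put $x_{ij}=w_{ij}+w_{ji}$. The bound $FLOW$ of [12] minimizes $c(x)$ subject to $z\ge0$, $z(V_l)=1$, $x(E)=m-1$ and the following condition. For every $k\ne1$ there is a flow $f^k\le w$ with supply $z_i$ at each $i\in V_1$ and demand $z_i$ at each $i\in V_k$.

The *node-rooted bound* $NR$ minimizes $c(x)$ subject to (1) and
$$w(\delta^-(i))=z_i\quad(i\notin V_1),\qquad w(\delta^-(i))=0\quad(i\in V_1),\tag{4}$$
where $\delta^-$ denotes the set of entering arcs. Such equations are familiar from directed tree formulations [8,10]. The programs for $NR$ and $LG_{\{1\}}$ have size $O(n^2)$, whereas the flow program has size of order $mn^2$.

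**Proposition 2.** *On every instance, $LG_{\{1\}}\le NR\le FLOW\le OPT$.*

**Proof.** Summing $w$ over pairs of clusters turns (4) into (2) and (3) with $k=1$. The last inequality follows by orienting a feasible tree away from $V_1$.

Take a solution of the flow program. For $j\in V_k$, $k\neq1$, we have $z_j\le f^k(\delta^-(j))\le w(\delta^-(j))$. These $z_j$ sum to $m-1$, the total capacity. Hence (4) holds, and $f^k=w$ on the arcs entering $V_k$.

It remains to check $x(i,V_r)\le z_i$. For $r=1$ this follows from (4). For $i\in V_1$, the left side is flow of commodity $r$ leaving $i$, and no flow enters $i$. In the remaining case, one unit must enter $V_r\cup\{i\}$, whose entering capacity is $1+z_i-x(i,V_r)$. □

We shall assemble local-global solutions from pieces. Call $x\ge0$ a *partial solution of load $b$* if some $z\geq0$ satisfies $x(i,V_r)\le z_i$ and $z(V_l)\le b$ for all $i,r,l$. Loads add when partial solutions are added. For a partition $\Pi$ of $K$, let $x(\Pi)$ be the sum of $x$ over the edges joining different classes, and put
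$$\operatorname{def}(x)=\max_\Pi\,\bigl(|\Pi|-1-x(\Pi)\bigr)\ge0.$$

**Proposition 3.** *Let $x^0,x^1$ be partial solutions whose loads sum to at most 1, with $\operatorname{def}(x^0)=0$. For nonnegative costs,*
$$LG_K\le c(x^1)+\Bigl(\operatorname{def}(x^1)\sum_ec_e^2x^0_e\Bigr)^{1/2}.$$

**Proof.** Regard $E$ as a multigraph on $K$, and let $I$ be the independence polytope of its graphic matroid. By Edmonds's theorem [6], every maximal vector of $I$ below a given $x\ge0$ has coordinate sum
$$\min_{F\subseteq E}\bigl(\operatorname{rank}F+x(E\setminus F)\bigr)=m-1-\operatorname{def}(x).$$
Take a maximal $x'\le x^1$ in $I$, and extend it to a maximal $x''\le x'+x^0$ in $I$. Then $x''(E)=m-1$, so its global vector lies in the spanning tree polytope. It has load at most 1, and increasing $z$ gives (1). Finally, $x''-x'\le x^0$ has coordinate sum $\operatorname{def}(x^1)$, and the Cauchy–Schwarz inequality bounds its cost. □

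## 4. The local-global bound in the non-Euclidean case

The leading constant will be the cheapest price, per unit, of a linear excess of edges over nodes. For $\theta>0$ let
$$\Phi_n(\theta)=\frac1n\max\{\theta(|F|-|S|)-c(F)\},$$
where $(S,F)$ ranges over all subgraphs of $K_n$, including the empty one. This quantity does not involve the clusters. We prove its convergence by local approximation, in the spirit of the treatment of densest subgraphs in [3].

**Proposition 4.** *$\Phi_n(\theta)$ converges in probability to a constant $\Phi(\theta)$. There is a number $\theta^*\in[1,4]$ such that $\Phi(\theta)=0$ for $\theta<\theta^*$ and $\Phi(\theta)>0$ for $\theta>\theta^*$.*

**Proof.** Integration over level sets shows that $n\Phi_n(\theta)$ is the maximum on $[0,1]^V$ of
$$g(u)=\sum_{\{i,j\}}(\theta-c_{ij})^+\min(u_i,u_j)-\theta\sum_iu_i.$$
Fix $\varepsilon>0$. Delete the edges at nodes of degree above $\Delta$ in $G_\theta$, with $\Delta$ so large that whp at most $\varepsilon n$ edges are lost. Replace $\min(u_i,u_j)$ by
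$$\tfrac12\Bigl(u_i+u_j-\sqrt{(u_i-u_j)^2+\varepsilon^2}\Bigr).$$
Whp these changes alter $g$ by $O(\varepsilon n)$, uniformly in $u$.

The new function is concave, and its gradient has a Lipschitz constant $C=C(\theta,\Delta,\varepsilon)$. After $t$ steps of projected gradient ascent from 0, with step $1/C$, its value is within $Cn/(2t)$ of the maximum [4, Theorem 3.1]. Take $t=\lceil C/\varepsilon\rceil$. Each coordinate of the iterate depends on a neighbourhood of bounded radius. By the local law, $\Phi_n(\theta)$ is whp within $O(\varepsilon)$ of a number independent of $n$. As $\varepsilon$ is arbitrary, convergence follows.

The function $\Phi(\theta)/\theta$ is nondecreasing, and a maximizing subgraph may be taken inside $G_\theta$. For $\theta<1$, whp no component of $G_\theta$ has two cycles, so $\Phi(\theta)=0$. Taking all of $G_\theta$ gives $\Phi(\theta)\ge\theta^2/4-\theta$, which is positive for $\theta>4$. □

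**Theorem 5.** *For every $\varepsilon>0$ there is $q_0$ such that, in the non-Euclidean model with fixed $q\ge q_0$, whp all sets $R\subseteq K$ satisfy*
$$(\theta^*-\varepsilon)\frac{\ln\ln q}{\ln q}\,m\le LG_R\le(\theta^*+\varepsilon)\frac{\ln\ln q}{\ln q}\,m.$$

By Proposition 1, the gap $OPT/LG_R$ is therefore of order $\ln q/\ln\ln q$.

**Proof of the lower bound.** Fix $0<\theta_0<\theta<\theta'<\theta^*$ and put $\gamma=\theta_0\ln\ln q/\ln q$. We claim that for large $q$, whp every subgraph satisfies
$$c(F)+\theta(|S|-|F|)\ge\gamma|S|-\gamma^2m.\tag{5}$$

Since $\Phi(\theta')=0$, whp all subgraphs satisfy $c(F)\ge\theta'(|F|-|S|)-\gamma^2m/2$. The left side of (5) is then at least $(1-\theta/\theta')c(F)-\gamma^2m/2$. With $C=(1-\theta/\theta')^{-1}$, a subgraph on $s$ nodes that violates (5) must therefore have
$$s>\gamma m/2,\qquad c(F)<C\gamma s,\qquad|F|>(1-\gamma/\theta)s.$$
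Keep exactly $f=\lceil(1-\gamma/\theta)s\rceil$ of its edges, so that $s/2\le f\le s$. The expected number of subgraphs with $s$ nodes, $f$ edges and cost below $C\gamma s$ is at most
$$\binom ns\binom{\binom s2}{f}\frac{(C\gamma s/n)^f}{f!}\le e^s\Bigl(\frac ns\Bigr)^{s-f}(2e^2C\gamma)^f.$$
The logarithm of the right side, divided by $s$, is at most
$$1+\frac\gamma\theta\ln\frac{2q}\gamma+\Bigl(1-\frac\gamma\theta\Bigr)\ln(2e^2C\gamma)=\Bigl(\frac{\theta_0}\theta-1+o_q(1)\Bigr)\ln\ln q.$$
This is below $-1$ for large $q$. Summing over $s>\gamma m/2$ proves the claim.

Let $(x,z)$ satisfy (1) and (2). Since $x_{ij}\le\min(z_i,z_j)$, the sets $\{i:z_i>t\}$ and $\{e:x_e>t\}$ form a subgraph for every $t\in[0,1]$. Integrating (5) over $t$ gives $c(x)+\theta\ge(\gamma-\gamma^2)m$. It suffices to take $\theta_0$ close to $\theta^*$. □

**Proof of the upper bound.** We may take $R=K$. Fix $\theta>\theta^*$ and $\xi\in(0,1)$, let $q$ be large, and put
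$$h=\lfloor(1-\xi)\ln q/\ln\ln q\rfloor.$$
Implied constants depend only on $\theta$ and $\xi$. For a partition $\Pi$ of $K$, let $\mu=\mu(\Pi)$ be the number of clusters outside a largest class. Note that $|\Pi|-1\le\mu$. We construct three partial solutions.

*Step 1: cheap paths.* Let $\eta=1/(h\ln h)$. Consider the components of $G_\eta$ that are paths on $h$ nodes in distinct clusters. The probability that a given node lies on one tends to
$$p=\tfrac h2\,\eta^{h-1}e^{-h\eta}=q^{-1+\xi+o_q(1)}.$$
Put $D=\lfloor qp\rfloor$. The number $N_l$ of paths meeting $V_l$ is asymptotically binomial with parameters $q$ and $p$. By the local law, whp $\sum_l|N_l-D|\le2m\sqrt D$.

Delete at most $\sum_l(N_l-D)^+$ paths so that every $N_l\le D$. Afterwards $\sum_l(D-N_l)\le2hm\sqrt D$. Give the value $1/D$ to all nodes and edges of the remaining paths. This is a partial solution $x^P$ of load 1 and cost at most $\eta m$.

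Fix $\Pi$ and a largest class, and call the other classes small. The number of edges of a path that join different classes is at least the number of small classes it meets, minus one if it avoids the largest class. At most $D\mu/h$ paths avoid the largest class. Choosing one cluster in each small class shows that the incidences between paths and small classes number at least $D(|\Pi|-1)-2hm\sqrt D$. Hence
$$x^P(\Pi)\ge|\Pi|-1-\mu/h-2hm/\sqrt D.\tag{6}$$

*Step 2: a subgraph with excess.* Whp some subgraph $(S,F)$ of $G_\theta$ has maximum degree at most $\Delta=\Delta(\theta)$ and satisfies
$$\theta(|F|-|S|)-c(F)\ge\Phi(\theta)n/4.$$
To obtain it, take a maximizer and delete the edges at nodes of large degree in $G_\theta$. Put $\rho=|F|/|S|$. Then $\rho-1$ and $|S|/n$ are bounded below by positive constants, and $c(F)\le\theta(\rho-1)|S|$. We choose this subgraph from the costs alone, and only then reveal the random partition into clusters.

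For $W\subseteq K$, let $e(W)$ count the edges of $F$ with both ends in clusters of $W$. Its mean is at most $|F|(|W|/m)^2$, and exchanging two nodes changes it by at most $2\Delta$. By the bounded differences inequality for permutations [11], a deviation $t$ has probability at most $2\exp(-\Omega(t^2/n))$. For large $q$, a union bound over the $2^m$ sets shows that whp
$$e(W)\le|F|(|W|/m)^2+nq^{-1/3}\qquad\text{for all }W.\tag{7}$$

Given $\Pi$, merge classes of size below $mq^{-1/6}$ in pairs until at most one such class remains. This leaves at most $q^{1/6}+1$ sets, each of size at most $\max(m-\mu,2mq^{-1/6})$. Summing (7) over them shows that at least $|F|\mu/m-O(nq^{-1/6})$ edges of $F$ join different classes of $\Pi$.

Let $B=|S|/m$. In each cluster keep at most $\lfloor B\rfloor$ nodes of $S$, deleting the surplus nodes with their edges. Each $|S\cap V_l|$ has mean $B$ and variance at most $q$. By the same concentration inequality, whp $O(m\sqrt q)$ nodes are deleted. Also delete every edge that lies inside a cluster or joins the same two clusters as another edge. The expected number of these is bounded for fixed $q$.

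Give the value $1/B$ to all remaining nodes and edges. This is a partial solution $x^H$ of load 1, with
$$c(x^H)\le\theta(\rho-1)m,\qquad x^H(\Pi)\ge\rho\mu-O(mq^{-1/6}).\tag{8}$$

*Step 3: a connector.* Let $N=2qh^2$. Each cluster $l$ ranks the other clusters $r$ by $\min\{c'_{ij}:i\in V_l,\ j\in V_r\}$ and selects the first $N$, together with the minimizing edges. Keep one edge for every selected pair of clusters. The resulting graph on $K$ is the uniform random $N$-out graph, which is whp $N$-connected [7].

Give the value $2/N$ to these edges and to all nodes. This is a partial solution $x^0$ of load $h^{-2}$. Every cut of $K$ has value at least 2, so $\operatorname{def}(x^0)=0$. The $N$th values in the rankings are independent. They converge, with their moments, to a gamma variable of shape $N$ and rate $q/2$. Thus whp
$$\sum_ec_e^2x_e^0=O(mN^2/q^2)=O(h^4m).$$

*Step 4: assembly.* Put
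$$\alpha=\frac{h^{-1}+h^{-2}}{\rho-1},\qquad x^1=(1-\alpha-h^{-2})x^P+\alpha x^H.$$
For large $q$ this is a partial solution of load $1-h^{-2}$. By (6), (8) and $|\Pi|-1\le\mu$, there is $\kappa=\kappa(\xi)>0$ such that every partition satisfies
$$x^1(\Pi)\ge|\Pi|-1+\mu\bigl(\alpha(\rho-1)-h^{-1}-h^{-2}\bigr)-mq^{-\kappa}.$$
The coefficient of $\mu$ is zero, so $\operatorname{def}(x^1)\le mq^{-\kappa}$. Proposition 3 gives
$$LG_K\le\eta m+\theta(h^{-1}+h^{-2})m+O(h^2q^{-\kappa/2}m)=(\theta+o_q(1))\,m/h.$$
Taking $\theta$ close to $\theta^*$ and $\xi$ close to 0 completes the proof. □

## 5. Rooting at the level of the nodes

For large $q$, passing from one root to all $m$ roots changes nothing to first order. Moving a single root from the clusters to the nodes, on the other hand, recovers the whole flow bound asymptotically.

**Theorem 6.** *In the non-Euclidean model, for fixed $q\ge1$ and $\varepsilon>0$, whp*
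$$(e^{-2}-\varepsilon)m\le NR\le FLOW\le NR+\varepsilon m.$$

Since $e^2\zeta(3)<9$, both relaxations whp have gap below 9. The middle inequality is part of Proposition 2.

**Proof of the first inequality.** We turn the recursion of [1] into a dual solution. Fix $0<\gamma<e^{-2}$ and $L>1$. For ordered pairs of nodes define
$$Y^0_{ij}=0,\qquad b^t_{ij}=(Y^t_{ji}-c_{ij})^+,\qquad Y^{t+1}_{ij}=\min\Bigl\{L,\ \gamma+\sum_{v\ne i,j}b^t_{iv}\Bigr\}.$$
These quantities are nondecreasing in $t$. Put $s_i^t=\sum_vb^t_{iv}$, fix $t\ge1$, and let $\pi_i=\min(L,\gamma+s_i^{t-1})$. Then
$$c_{ij}+b^t_{ji}+b^t_{ij}\ge Y^t_{ij}+b^t_{ij}\ge\pi_i.$$
Multiply by $w_{ji}$ and sum over all arcs. Using (4) and $x_{ij}\le z_i\le1$, we obtain
$$NR\ge\sum_iz_i(\pi_i-s_i^t)-L\ge\gamma m-L-\sum_i r_i,\tag{9}$$
where $(w,z)$ is optimal and
$$r_i=(s_i^t-s_i^{t-1})+(\gamma+s_i^{t-1}-L)^+\ge0.$$
The local law applies to $r_i$.

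On the Poisson tree with root $o$, let $Z=\sup_T(\gamma|T|-c(T))$, where $T$ ranges over the finite subtrees containing $o$ and $|T|$ counts nodes. Induction gives $\gamma+s_o^t\le Z$. By Cayley's formula, the edge costs of the subtrees on $s$ nodes have total intensity $s^{s-1}/s!$ on $\mathbb R_+^{s-1}$. Therefore
$$\mathbb E\,e^{Z/\gamma}\le\sum_{s\ge1}\frac{s^{s-1}}{s!}\,e^s\gamma^{s-1}<\infty.$$
Choose $L$ with $\mathbb E(Z-L)^+<\varepsilon/(4q)$. The sequence $\mathbb Es_o^t$ is bounded and nondecreasing, so some $t$ has $\mathbb E(s_o^t-s_o^{t-1})<\varepsilon/(4q)$. Then whp $\sum_ir_i\le\varepsilon m/2$. Apply (9) with $\gamma$ close to $e^{-2}$. □

**Proof of the last inequality.** Let $(w,z)$ be optimal for $NR$. Whp its cost is at most $2m$. Put $U=V\setminus V_1$ and fix $o\in V_1$. For a small $\alpha>0$ set
$$z'_o=1,\qquad z'_i=(1-\alpha)z_i+\alpha/q\quad(i\in U),$$
and $z'=0$ elsewhere. We construct $w'$ on the arcs inside $U$ and the arcs leaving $o$, so that $(w',z')$ satisfies (4). By the max-flow min-cut theorem, it is feasible for the flow program provided that
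$$w'(\delta^-(S))\ge z'(S\cap V_k)\qquad(S\subseteq U,\ k\ne1).\tag{10}$$

Each $i\in U$ lists the other nodes $j\in U$ in increasing order of $c'_{ij}$. The lists are independent uniform orders. Fix $\sigma\in(0,1/4)$. For a large constant $d=d(\sigma)\ge6$, whp every $S\subseteq U$ with $|S|\le(1-\sigma)|U|$ has the following property: among the first $d$ entries in the lists of its members, at least $3|S|$ in total lie outside $S$. Indeed, the expected number of exceptions of size $s$ is at most
$$\bigl[e(ed/3)^3(s/|U|)^{d-4}\bigr]^s,$$
and the sum over $s$ tends to 0.

Put $N=\lceil4q/\alpha\rceil+2$ and $g=\lceil2qd/\alpha\rceil$. Contract the clusters in $G_{\ln^3m}$. Call a cycle of the resulting multigraph *short* if its length is at most $g$, including lengths 1 and 2. Call an edge of $G_{\ln^3m}$ *usable* if it lies on no short cycle. First moment estimates give the following whp:

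- At most $\sqrt m$ edges of $G_{\ln^3m}$ are unusable or meet $V_1$, since their expected number is polylogarithmic.
- No two short cycles share a cluster, since their union would have bounded size and more edges than vertices. Hence every node meets at most two unusable edges of $G_{\ln^3m}$.
- The first $\max(N,d)$ entries of every list cost at most $\ln^2m$.

Supply each node $i\in U$ with entering capacity as follows.

1. Keep $(1-\alpha)w_{ji}$ on each usable arc $(j,i)$ with $j\in U$.
2. Spread the rest of $(1-\alpha)z_i$ evenly over the usable arcs from the first $N$ entries of the list of $i$.
3. If $i$ is one of the $\lceil2\sigma|U|\rceil$ nodes of $U$ nearest to $o$, put $1/(\sigma|U|)$ on $(o,i)$.
4. Spread $\alpha/q$, less the amount in item 3, evenly over the usable arcs from the first $d$ entries of the list of $i$.

For large $m$, each arc in item 4 receives at least $\alpha/(2qd)$. For $i,j\in U$, the edge values $x'_{ij}=w'_{ij}+w'_{ji}$ satisfy
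$$x'_{ij}\le(1-\alpha)x_{ij}+\frac2{N-2}+\frac{2\alpha}{q(d-2)}\le\min(z'_i,z'_j).\tag{11}$$

We verify (10) in three cases. If $|S|\le g$, the usable edges inside $S$ form a forest in which each tree meets $V_k$ at most once. Root each tree in $V_k$ when possible, and charge each edge to its endpoint farther from the root. By (11), the edges inside $S$ carry at most $z'(S)-z'(S\cap V_k)$. Together with (4), this gives (10).

If $g<|S|\le(1-\sigma)|U|$, at least $3|S|-2|S|$ arcs of item 4 enter $S$, with total capacity at least 1. If $|S|>(1-\sigma)|U|$, at least $\sigma|U|$ arcs of item 3 enter $S$, again with total capacity at least 1. Thus (10) holds.

Item 1 costs at most $NR$. Item 2 distributes at most $2m/\ln^3m+\sqrt m$ units, so it costs $o(m)$. In item 3, at most three units are placed on arcs that whp cost at most $3\sigma n$. The $d$th list values are independent with mean asymptotic to $2d$ and bounded variance, so whp item 4 costs at most $3\alpha dm$. Hence
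$$FLOW\le NR+(9\sigma q+3\alpha d+o(1))m.$$
Choose first $\sigma$ and then $\alpha$ sufficiently small. □

## 6. The Euclidean case

In the grid, the relaxation can spread each cluster over the corners of its cell and avoid paying to cross the cell.

**Theorem 7.** *In the Euclidean model, for fixed $q\ge1$, whp all sets $R\subseteq K$ satisfy*
$$\frac m{22\sqrt q}\le LG_R\le\frac{3m}{\sqrt q}.$$
*Moreover, $\lfloor a/3\rfloor^2-1\le FLOW\le OPT\le\sqrt5\,m$.*

**Proof.** Call an edge short if its length is at most $r=1/(8\sqrt q)$. A node has short edges to at most three other cells. It has short edges to at most one unless it is within $\ell_\infty$-distance $r$ of a corner. A cell contains such a node with probability at most $4qr^2=1/16$, so whp at most $m/8$ cells do. By (1), short edges carry at most $\frac12(m+2m/8)=5m/8$. Hence $LG_R\ge r(3m/8-1)$, which gives the lower bound.

For the upper bound, choose in each cell a node nearest to each of its four corners, and add $1/4$ to its value $z_i$. For two cells sharing a side, and for each of their two common corners, add $1/4$ to the edge between the chosen nodes. If the two cells both lie in the first row or both in the first column, also match their other two corners, again with value $1/4$. Then (1) holds.

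The vector $y$ is the average of two spanning trees. One consists of all rows and the first column, and the other of all columns and the first row. The solution is therefore feasible for $R=K$.

The distance from a corner to its chosen node exceeds $t$ with probability at most $e^{-qt^2/2}$, so its mean is at most $\sqrt{\pi/(2q)}$. For the edges at common corners, each of these $4m$ distances is charged at most twice, with coefficient $1/4$. The other edges cost $O(\sqrt m)$ in total. By the law of large numbers, whp the cost is at most $(\sqrt{2\pi/q}+o(1))m\le3m/\sqrt q$.

To bound $FLOW$, take $\lfloor a/3\rfloor^2-1$ disjoint $3\times3$ blocks avoiding $V_1$. For each block and each $t\in(0,1)$, one unit of flow must enter the set of nodes within distance $t$ of the central cell. An edge crosses this cut for a set of values $t$ whose measure is at most the length of the edge inside the block. Integrating over $t$ and summing over the blocks gives the stated bound.

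Finally, choose any node in every cell and join them along a spanning tree of the grid. Each edge has length at most $\sqrt5$. □

These results concern linear relaxations. They do not affect the exactness of the rooting procedure of [13], which keeps $y$ integral. Nor do they conflict with the experiments reported there for $q\le10$, since $\ln q/\ln\ln q$ grows very slowly. We have not determined the numerical value of $\theta^*$, or treated cluster sizes that grow with $m$.
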